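# On One-Pass Posterior Sampling in High-Dimensional State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking the joint posterior of the static parameters and the current state of a state-space model, without returning to old data, is a long-standing problem. Particle methods with guarantees either reprocess the whole record or rely on strong mixing conditions that exclude the usual unbounded models. Their cost is also polynomial in the inverse accuracy. We solve the problem, up to polylogarithmic factors in the horizon, for identifiable models with Gauss–Markov dynamics and arbitrary log-concave observation likelihoods. This class includes multivariate stochastic volatility and Poisson dynamical systems. Our algorithm reads each observation once, and in every round $t\le T$ it returns a draw within total variation distance $\varepsilon$ of the exact posterior. Its memory is polynomial in the state dimension, the parameter dimension, a regularity constant and $\log(T/\varepsilon)$. After an initial phase of polynomial length, so is its worst-case time per round. The initial phase takes time exponential in the parameter dimension. We show that this is unavoidable with black-box access to the model, and that the phase can be skipped when moments determine the parameter.

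## 1 Introduction

State-space models describe a data stream as noisy observations of a hidden Markov chain. The law of the chain usually depends on an unknown parameter, so a Bayesian learner must track the posterior of that parameter together with the current state. On a long stream it must do so with little memory and little work per observation.

Sequential Monte Carlo is the standard tool when the parameter is known, but static parameters defeat it. Methods that attach sufficient statistics to particles (Storvik, 2002) suffer from the collapse of particle histories (Andrieu et al., 2005). Fixed-lag methods (Polson et al., 2008) freeze old states, which introduces a bias. The SMC² algorithm of Chopin et al. (2013) is consistent, but it revisits all the data and its cost per round grows with time. Recent variational schemes (arXiv:2512.25056) replace the posterior by a member of a tractable family. The survey of Kantas et al. (2015) identifies online Bayesian parameter inference as an open problem.

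The closest guarantee that we know is for the nested particle filter of Crisan and Míguez (2017, 2018). That algorithm is recursive, and its estimates of posterior expectations converge uniformly in time. The proof assumes that the parameter posterior forgets its initial condition, that the transition kernels are uniformly comparable, and that the likelihood is bounded below. The last two conditions already fail for a scalar autoregression observed in Gaussian noise. Particle approximations also converge only polynomially in the number of particles, and basic particle filters need exponentially many particles in the state dimension (Bengtsson et al., 2008).

**Contributions.** We study stationary Gauss–Markov signals in $\mathbb R^d$ with $p$ unknown parameters, observed through any log-concave likelihood. The likelihood may be nonsmooth and may vanish. The parameter posterior need not be log-concave.

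In Section 3 we show that the likelihood is determined, to high accuracy, by short windows of data. We also prove a finite-sample concentration bound for the posterior. All constants are polynomial in the dimensions.

In Section 4 we compress the stream into a small random summary, from which differences of the log-posterior can be estimated with negligible bias. A rejection step turns these estimates into accurate samples. The resulting algorithm (Theorem 2) has memory polynomial in $d$, $p$ and $\log(T/\varepsilon)$, and the same bound holds for its time per round after an initial phase. To our knowledge, it is the first method for this problem that combines a single pass, polynomial dependence on the state dimension, and polylogarithmic dependence on both the horizon and the accuracy.

## 2 Preliminaries

The parameter $\theta$ lies in $\Theta=[0,1]^p$ and has prior density $\pi_0$. Under $\mathbb P_\theta$, the signal $(X_s)_{s\ge1}$ is a stationary Gaussian Markov chain in $\mathbb R^d$ with
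$$(X_1,X_2)\sim\mathcal N\big((\mu_\theta,\mu_\theta),\Gamma_\theta\big).$$
Given the signal, the observations are independent, and $Y_s$ has density $g(\cdot\mid X_s)$. The data are generated by an unknown $\theta^*$. One known constant $\kappa\ge2$ bounds all regularity parameters.

**Assumption 1** (Signal and prior). For all $\theta$, $\kappa^{-1}I\preceq\Gamma_\theta\preceq\kappa I$ and $|\mu_\theta|\le\kappa$. The partial derivatives of $\mu_\theta$ and $\Gamma_\theta$ of orders one to three are continuous and have norm at most $\kappa$. The function $\log\pi_0$ is $\kappa$-Lipschitz.

**Assumption 2** (Observations). For every $y$, the function $x\mapsto g(y\mid x)$ is log-concave and is positive on a set of positive volume. Given $y$ and $z\in\mathbb R^d$, we can sample from the density proportional to $g(y\mid x)\exp(\langle z,x\rangle-\kappa|x|^2)$.

This is the restricted Gaussian oracle of Lee, Shen and Tian (2021) for a single observation. When $g$ factorizes over coordinates, a call consists of $d$ one-dimensional log-concave draws. Unknown loadings can be included by appending $C_\theta X_s$ plus nondegenerate Gaussian noise to the state.

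Let $\mathrm{Aff}_k(\theta)$ be the Hellinger affinity between the laws of $Y_{1:k}$ under $\theta$ and $\theta^*$, that is, the integral of the geometric mean of their densities.

**Assumption 3** (Identifiability). The ball of radius $1/\kappa$ around $\theta^*$ lies in $\Theta$. For some $k\le\kappa$ and all $\theta\in\Theta$,
$$1-\mathrm{Aff}_k(\theta)\ge|\theta-\theta^*|^2/\kappa. \tag{1}$$

We call a model *moment-identified* if there are a vector statistic $F(Y_1,Y_2)$ and a $C_0$-Lipschitz map $\Psi$, both computable in polynomial time, such that $\mathbb E_\theta|F|^2\le C_0$ and $\Psi(\mathbb E_\theta F)=\theta$ for all $\theta$. In this case (1) holds whenever $\kappa\ge8C_0^3$ (Appendix F).

**Example 1.** Let $\theta$ parametrize a box of values of the free entries of $(\mu,\Gamma)$, with sides of at least inverse-polynomial length. The following models are moment-identified with polynomial $C_0$.

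- *Additive noise.* Here $Y_s=X_s+\xi_s$, where $\xi_s$ has a known log-concave density with polynomially bounded fourth moment. The first two moments of $(Y_1,Y_2)$ determine $(\mu,\Gamma)$. Multivariate stochastic volatility has this form after taking logarithms of squared returns.
- *Counts.* Here $Y_{s,i}\sim\mathrm{Poisson}(e^{X_{s,i}})$, and the entries of $\mu$ and $\Gamma$ are bounded by a constant. A coordinate of $(Y_1,Y_2)$ has mean $m_i=e^{\mu_i+\Gamma_{ii}/2}$, and the second factorial moments are $m_im_je^{\Gamma_{ij}}$.

Write $\Pi_t$ for the posterior of $(\theta,X_t)$ given $y_{1:t}$, and $\pi_t$ for its $\theta$-marginal. Fix $T\ge2$ and $\varepsilon\in(0,1/2)$. In each round $t\le T$, the learner must output a pair whose law, given the data, is within $\varepsilon$ of $\Pi_t$ in total variation.

We count real arithmetic, elementary functions, standard random draws, oracle calls, and evaluations of $\pi_0,\mu_\theta,\Gamma_\theta$ and the derivatives of the last two. Memory is measured in real numbers and stored observations. Throughout,
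$$\Lambda=dp\kappa\log(T/\varepsilon),\qquad \eta=\varepsilon/(20T),$$
and $\mathrm{poly}$ denotes a quantity bounded by $\Lambda^C$ for a universal $C$. The tuning parameters $w,L,R,t_0,N$ are chosen in this order. Each equals $\lceil\Lambda^C\rceil$ for a universal exponent that is large relative to the preceding ones.

## 3 The Windowed Posterior

For an interval $I$ of times, let $\rho_\theta(x_I)$ be the density of the signal on $I$, and set
$$\ell_I(\theta)=\log\int\rho_\theta(x_I)\prod_{s\in I}g(y_s\mid x_s)\,dx_I,\qquad \ell_\emptyset=0.$$
Let $\nu_I^\theta$ be the probability measure obtained by normalizing the integrand. With the window $I_s=[\max(1,s-w),s]$, define
$$\varphi_s=\ell_{I_s}-\ell_{I_s\setminus\{s\}},\qquad U_t=\log\pi_0+\sum_{s\le t}\varphi_s,\qquad \tilde\pi_t\propto e^{U_t}.$$
Each $\varphi_s$ depends on at most $w+1$ observations.

### 3.1 Forgetting and Posterior Concentration Results

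Whiteley (2021) proved dimension-free stability of filters with linear dynamics and log-concave likelihoods. Aicher et al. (2019) used buffered windows to estimate gradients in state-space models. We need a bound that holds for all parameter values at once.

**Proposition 1** (Forgetting). *Under Assumptions 1 and 2, there is an event $\mathcal E_1$ of probability at least $1-\varepsilon/2$ on which the following hold for all $t\le T$ and $\theta\in\Theta$.*

*(a) The function $\ell_{[1,t]}-\sum_{s\le t}\varphi_s$ varies by at most $\eta$ over $\Theta$. Hence $\mathrm{TV}(\tilde\pi_t,\pi_t)\le\eta$.*

*(b) The laws of $X_t$ under $\nu^\theta_{[1,t]}$ and $\nu^\theta_{I_t}$ are within $\eta$ in total variation.*

*(c) The first three derivatives of $\varphi_t$ have operator norm at most $L_0=\mathrm{poly}$.*

The proof, in Appendix B, couples two Langevin diffusions in an exponentially weighted norm. We take $L\ge\max(L_0,\kappa)$, so that $U_t$ is $2Lt$-Lipschitz.

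Next we locate the posterior. Passing from Hellinger distance to contraction is classical (see Ghosal and van der Vaart, 2007). A Gaussian decoupling inequality keeps the constants polynomial.

**Theorem 1** (Posterior concentration). *Under Assumptions 1–3, there is an event $\mathcal E\subseteq\mathcal E_1$ of probability at least $1-\varepsilon$ on which, for all $t\le T$ and $\theta\in\Theta$,*
$$U_t(\theta)-U_t(\theta^*)\le L-\frac{t|\theta-\theta^*|^2}{L},\qquad \tilde\pi_t\Big(|\theta-\theta^*|>\frac R{\sqrt t}\Big)\le\eta. \tag{2}$$

The proof is in Appendix C. From now on we fix a data sequence in $\mathcal E$. Unless stated otherwise, probabilities refer to the randomness of the algorithm.

### 3.2 Estimating Derivatives from a Window

The functions $\varphi_s$ are intractable, but their derivatives are expectations under log-concave measures. Appendix D uses this to prove the following.

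**Lemma 1.** *For $|I|\le w+1$ and $\delta\in(0,1)$, one can sample from $\nu_I^\theta$ to total variation error $\delta$ in $\mathrm{poly}\cdot\log(2/\delta)$ operations. There are also randomized routines $G_s(\theta)\in\mathbb R^p$ and $H_s(\theta)\in\mathbb R^{p\times p}$ that use only $y_{I_s}$, take $\mathrm{poly}$ operations, have norm at most $L$, and satisfy*
$$|\mathbb EG_s(\theta)-\nabla\varphi_s(\theta)|\le\eta',\qquad \|\mathbb EH_s(\theta)-\nabla^2\varphi_s(\theta)\|\le\eta',\qquad \eta'=\frac{\eta}{2pT}.$$

## 4 One-Pass Posterior Sampling

A natural plan is to estimate $U_t$ and sample from the estimate. This cannot give high accuracy at low cost.

**Example 2.** Let $U_t(\theta)=-t\theta^2/2$ on $\mathbb R$. Suppose that $N$ simulations per observation give its slope at zero with error $\mathcal N(0,t/N)$. A draw from the estimated posterior then has law $\mathcal N(0,(1+1/N)/t)$. The total variation error is of order $1/N$, so $N$ must be of order $1/\varepsilon$.

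We therefore use the estimate only as a proposal, and keep further independent estimates to correct it.

### 4.1 A Summary of the Stream

In round $s$ the algorithm has an *anchor* $c_s\in\Theta$, with $c_s=0$ for $s\le t_0$. Let $B_t=\Theta$ for $t\le t_0$. For $t>t_0$, let $B_t$ be the ball of radius $4R/\sqrt t$ around $c_t$. The anchors are *good up to time $t$* if
$$|c_s-\theta^*|\le2R/\sqrt s\qquad\text{for all }t_0<s\le t.$$
We want to estimate $f_t(\theta)=U_t(\theta)-U_t(c_t)$ on $B_t$.

Gradients at anchors are familiar control variates (Baker et al., 2019). For tractable log-concave likelihoods and stored data, Lee, Mangoubi and Vishnoi (2019) and Mazumdar et al. (2020) start from an earlier posterior sample and use posterior concentration to keep minibatches small. We use both devices. Here the minibatch must be chosen while the data pass, which we do by weighted reservoir sampling (Chao, 1982).

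Let $S_t=\sum_{s\le t}s^{-1/2}\le2\sqrt t$. A *probe* holds a vector $v$, initially zero, and one record $(\sigma,y_{I_\sigma},c_\sigma)$. In round $t$ it adds a fresh copy of $G_t(c_t)$ to $v$. With probability $t^{-1/2}/S_t$ it also replaces its record by the current one. Thus $\mathbb P(\sigma=s)=s^{-1/2}/S_t$ for $s\le t$.

To *read* a probe at $\theta$, draw independent uniforms $u,u'\in[0,1]$, put $\theta'=c_t+u(\theta-c_t)$, and return
$$\log\frac{\pi_0(\theta)}{\pi_0(c_t)}+\Big\langle\theta-c_t,\ v+S_t\sqrt\sigma\,H_\sigma\big(c_\sigma+u'(\theta'-c_\sigma)\big)(\theta'-c_\sigma)\Big\rangle. \tag{3}$$
Reading does not alter the probe. A *bundle* consists of $N$ independent probes, and its reading $\hat f(\theta)$ is the average of theirs.

In Lemmas 2–4, the anchors are fixed and good up to time $t$.

**Lemma 2.** *We have $B_t\subseteq\Theta$. For every $\theta\in B_t$ and $x>0$,*
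$$|\mathbb E\hat f(\theta)-f_t(\theta)|\le\eta,\qquad \mathbb P\big(|\hat f(\theta)-\mathbb E\hat f(\theta)|>x\big)\le2\exp\Big(-\frac{Nx^2}{10L^2p^2t_0^2}\Big).$$

The noise level does not grow with $t$. The gradient noise has order $\sqrt t$, and it is integrated over a distance of order $1/\sqrt t$.

### 4.2 Sampling from the Summary

One bundle is used to build a *surrogate* $Q$ for $f_t$.

- If $t>t_0$, read the bundle at the points $c_t+z/\sqrt t$ with $z\in\{0,\ \pm e_i,\ e_i+e_j\ (i<j)\}$. Let $Q$ be the interpolating quadratic on $\mathbb R^p$.
- If $t\le t_0$, divide $\Theta$ into $\lceil4Lt_0\sqrt p\rceil^p$ equal cubes. On each cube let $Q$ equal the reading at its center. Put $Q=-\infty$ outside $\Theta$.

**Lemma 3.** *With probability at least $1-\eta$, we have $|Q-f_t|\le1$ on $B_t$, the function $e^Q$ is integrable, and the law $q\propto e^Q$ satisfies $q(B_t)\ge1/2$.*

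We correct the surrogate with a Poisson coin (Beskos et al., 2006). Chen et al. (2026) use a correction of this kind for high-accuracy sampling from stochastic gradients. Let $m=\lceil110\log(1/\eta)\rceil$, and call a collection of $8m+1$ independent bundles a *bank*.

> **Algorithm 1: Draw from a bank in round $t$**
>
> 1. Build $Q$ from the first bundle.
> 2. Make at most $m$ attempts, each as follows.
>    - Draw $\theta\sim q$ and $K\sim\mathrm{Poisson}(4)$. If $\theta\notin B_t$, end the attempt.
>    - Read at $\theta$ the next $K$ bundles not yet used in this call. Let $D_i$ be the $i$th reading minus $Q(\theta)$, clipped to $[-2,2]$.
>    - With probability $\prod_{i\le K}(2+D_i)/4$, return $\theta$.
> 3. If the attempts or bundles run out, return $c_t$. Do so immediately if $B_t\not\subseteq\Theta$ or $e^Q$ is not integrable.

**Lemma 4.** *The output of Algorithm 1 is within $8\eta$ of $\tilde\pi_t$ in total variation.*

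### 4.3 Guarantees for the Online Algorithm

By Theorem 1, a posterior sample from time $n$ is a good anchor until time $2n$. Each anchor gets its own bank, so that anchors are independent of the randomness used for later draws.

> **Algorithm 2: One-pass posterior sampling**
>
> Keep banks numbered $0,\dots,\lfloor\log_2T\rfloor+1$. For $t=1,\dots,T$:
>
> 1. Receive $y_t$, and update the current window and every probe.
> 2. Draw $\theta_t$ from bank $0$ by Algorithm 1.
> 3. Sample $\nu^{\theta_t}_{I_t}$ to accuracy $\eta$, and let $x_t$ be the last state. Output $(\theta_t,x_t)$.
> 4. If $t=2^{i-1}t_0$ for some $i\ge1$, draw a point from bank $i$ and use it as the anchor in rounds $t+1,\dots,2t$.

**Theorem 2** (One-pass posterior sampling). *Suppose that Assumptions 1–3 hold. With probability at least $1-\varepsilon$ over the data, Algorithm 2 satisfies*
$$\mathrm{TV}\big(\mathrm{Law}(\theta_t,x_t\mid y_{1:t}),\ \Pi_t\big)\le\varepsilon\qquad\text{for every }t\le T.$$
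*It makes one pass over the data and uses $\Lambda^{O(1)}$ memory. Each round $t>t_0=\Lambda^{O(1)}$ takes $\Lambda^{O(1)}$ operations in the worst case. Each of the first $t_0$ rounds takes $\Lambda^{O(p)}$ operations.*

Lemmas 2–4 and Theorem 2 are proved in Appendix E. One may take $\varepsilon=T^{-a}$ for any fixed $a$ and still pay only a polylogarithmic price in $T$. Independent runs give independent posterior samples. The outputs of a single run in different rounds are dependent.

The initial phase performs a global search, and some exponential cost is necessary for it.

**Proposition 2.** *For each $p$ there is a family of models satisfying Assumptions 1–3, with $d=p+1$ and $\kappa=O(p)$, and a horizon $T=(2p)^{O(1)}$, with the following property. Suppose that an algorithm accesses $\mu_\theta$ and its derivatives only by evaluation, and meets the accuracy guarantee of Theorem 2 with $\varepsilon=1/10$ on this family. Then it makes at least $2^{p-1}-1$ evaluations in the worst case.*

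For the models of Example 1, a moment estimator replaces the search.

**Corollary 1.** *Suppose in addition that the model is moment-identified and $\kappa\ge8C_0^3$. If no output is required before round $t_0+1$, then every round can be carried out in $\Lambda^{O(1)}$ operations. With probability at least $1-2\varepsilon$ over the data, the guarantee of Theorem 2 holds for all $t_0<t\le T$.*

In particular, the posterior of a $d$-dimensional stochastic volatility model, with all $O(d^2)$ parameters of its dynamics unknown, can be tracked with fully polynomial resources. Both statements are proved in Appendix F.

## 5 Conclusions

For Gauss–Markov signals with log-concave observations, accurate online Bayesian inference needs neither the full data record nor a cost exponential in the state dimension. A few gradient sums and randomly retained windows are enough to reproduce the posterior to any inverse-polynomial accuracy.

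The result has limits. The cost is polylogarithmic in the horizon, not independent of it, and the horizon is an input. The polynomial exponents are large, and we make no claim about practical speed. We also assume a well-specified, identifiable model. Nonlinear dynamics and singular models remain to be treated.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $w$ | window length |
| $L$ | bound on derivatives and estimators, and the constant in (2) |
| $R$ | posterior radius, in units of $t^{-1/2}$ |
| $t_0$ | length of the initial phase |
| $N$ | number of probes per bundle |
| $\alpha=1/(4\kappa^3)$, $\beta=2\kappa$ | bounds on the precision matrix of the signal |
| $\chi=\beta/\alpha=8\kappa^4$ | decoupling exponent |
| $\gamma=\alpha/(8\beta)$ | forgetting rate |

We use two standard facts about a $\lambda$-strongly log-concave law. Its covariance is at most $I/\lambda$ (Brascamp–Lieb). Every $1$-Lipschitz function is sub-Gaussian under it with variance proxy $1/\lambda$ (Bakry–Émery and Herbst).

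## Appendix B: Forgetting Proofs

**The signal.** Write $X_{s+1}-\mu=A(X_s-\mu)+\mathcal N(0,\Omega)$ and $\Sigma=\mathrm{Cov}(X_s)$. By Assumption 1, both $\Sigma$ and $\Omega$ lie between $I/\kappa$ and $\kappa I$. Since $\Sigma=A\Sigma A^\top+\Omega$, we have $\|\Sigma^{-1/2}A\Sigma^{1/2}\|\le1-1/(2\kappa^2)$. The lag-$j$ covariance therefore has norm at most $\kappa(1-1/(2\kappa^2))^j$. Summing over lags gives $\mathrm{Cov}(X_I)\preceq I/\alpha$.

For $|I|\ge2$, the density $\rho_\theta(x_I)$ is the product of consecutive pair densities divided by the interior marginals. Hence, for every interval, its precision matrix $J$ is block tridiagonal and
$$\alpha I\preceq J\preceq\beta I. \tag{4}$$

Let $V(x)=-\sum_{s\in I}\log g(y_s\mid x_s)$. After a change on a null set, each summand is a closed convex function. Then $\nu_I^\theta$ has the form
$$\nu_{J,h}\propto\exp\big(-\tfrac12x^\top Jx+h^\top x-V(x)\big),$$
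where the blocks of $h$ have norm at most $3\beta\kappa$. Define $|x|_j^2=\sum_se^{-2\gamma|s-j|}|x_s|^2$, and let $\mathcal W_j$ be the quadratic Wasserstein distance for this norm. We write $W_2$ for the Euclidean version.

**Lemma 5** (Comparison). *If $J$ and $J'$ are block tridiagonal and satisfy (4), then*
$$\mathcal W_j(\nu_{J,h},\nu_{J',h'})^2\le\frac4{\alpha^2}\,\mathbb E_{X'\sim\nu_{J',h'}}\big|(J-J')X'-(h-h')\big|_j^2 .$$
*Moreover, $W_2(\nu_{\beta I,h},\nu_{\beta I,h'})\le|h-h'|/\beta$.*

*Proof.* We use the Combes–Thomas conjugation. Let $D$ be block diagonal with blocks $e^{-\gamma|s-j|}I$. The matrix $DJD^{-1}-J$ has two nonzero block diagonals, with blocks of norm at most $2\beta\gamma$. Its norm is thus at most $\alpha/2$, which gives $\langle u,Ju\rangle_j\ge\frac\alpha2|u|_j^2$.

Suppose first that $\nabla V$ is Lipschitz. Run stationary Langevin diffusions $X,X'$ for the two measures with the same Brownian motion. Put $\Delta=X-X'$ and $e=(J-J')X'-(h-h')$. Then
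$$\dot\Delta=-J\Delta-e-\big(\nabla V(X)-\nabla V(X')\big).$$
Since $V$ is a sum of convex functions of single blocks, $\langle\Delta,\nabla V(X)-\nabla V(X')\rangle_j\ge0$. Therefore
$$\frac{d}{d\tau}|\Delta|_j^2\le-\alpha|\Delta|_j^2+2|\Delta|_j|e|_j\le-\frac\alpha2|\Delta|_j^2+\frac2\alpha|e|_j^2 .$$
Take expectations and let $\tau\to\infty$. For the second claim, the same computation in the Euclidean norm gives $\frac d{d\tau}|\Delta|^2\le-\beta|\Delta|^2+|h-h'|^2/\beta$.

For general $V$, apply this to its Moreau envelopes. They are block separable, have Lipschitz gradients, increase to $V$, and share an affine lower bound. By dominated convergence, the corresponding densities converge in $L^1$ with weight $1+|x|^2$. Both inequalities pass to the limit. ∎

**Lemma 6** (Moments and locality). *There is an event $\mathcal E_1$ of probability at least $1-\varepsilon/2$ on which the following hold for all $\theta$, all intervals $I\subseteq[1,T]$ and all $j\in I$. The polynomials do not depend on $w$.*

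*(i) For $r\ge1$, $(\mathbb E_{\nu_I^\theta}|X_j|^r)^{1/r}\le\mathrm{poly}\cdot\sqrt r$.*

*(ii) Let $I'\subseteq I$ be an interval containing $j$, and let $\partial$ be the set of its points that have a neighbor in $I\setminus I'$. The marginal of $\nu^\theta_I$ on $I'$ is within $\mathrm{poly}\cdot e^{-\gamma\,\mathrm{dist}(j,\partial)}$ of $\nu^\theta_{I'}$ in $\mathcal W_j$.*

*Proof.* Under $\mathbb P_{\theta^*}$, the measure $\nu_I^{\theta^*}$ is the conditional law of $X_I$ given $Y_I$. By Jensen's inequality,
$$\mathbb E\exp\Big(\tfrac1{4\kappa}\mathbb E\big[|X_j-\mu_{\theta^*}|^2\mid Y_I\big]\Big)\le\mathbb E\exp\Big(\tfrac1{4\kappa}|X_j-\mu_{\theta^*}|^2\Big)\le2^{d/2}.$$
Apply Markov's inequality and a union bound over at most $T^3$ pairs $(I,j)$. This gives an event $\mathcal E_1$ on which all second moments under the measures $\nu_I^{\theta^*}$ are at most $\mathrm{poly}$.

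Apply Lemma 5 with $\nu^{\theta^*}_I$ as the primed measure. Each block of $e$ involves at most three blocks of $X'$, and the weights sum to at most $1+1/\gamma$. Hence $\mathbb E_{\nu^\theta_I}|X_j|^2\le\mathrm{poly}$ for every $\theta$. Since $\nu^\theta_I$ is $\alpha$-strongly log-concave, (i) follows.

For (ii), condition $\nu_I^\theta$ on the states outside $I'$. The conditional law is some $\nu_{J,h}$, where $J$ is a principal submatrix of the precision on $I$ and so satisfies (4). By the Markov property, its density differs from that of $\nu^\theta_{I'}$ by Gaussian factors that each involve one state in $\partial$ and its outside neighbor.

Apply Lemma 5 with $\nu^\theta_{I'}$ as the primed measure. The vector $e$ is supported on $\partial$. By (i), its second moment, averaged over the conditioning, is at most $\mathrm{poly}$. Convexity of $\mathcal W_j^2$ under mixtures finishes the proof. ∎

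*Proof of Proposition 1.* Write $\log\rho_\theta(x_I)=\sum_{j\in I}\psi_j$. The first term is the log of a marginal density and the others are logs of transition densities. Each $\theta$-derivative of $\psi_j$ of order at most three is a quadratic in $(x_{j-1},x_j)$ with coefficients at most $\mathrm{poly}$.

We may differentiate under the integral, because $V$ has an affine lower bound. This gives the identities of Fisher and Louis:
$$\nabla\ell_I=\mathbb E_I\nabla\log\rho_\theta,\qquad\nabla^2\ell_I=\mathbb E_I\nabla^2\log\rho_\theta+\mathrm{Cov}_I(\nabla\log\rho_\theta). \tag{5}$$
Here $\mathbb E_I$ is expectation under $\nu_I^\theta$. By Lemma 6 and Cauchy–Schwarz, whenever the arguments of $\psi_j$ lie in $I'$,
$$|(\mathbb E_I-\mathbb E_{I'})\nabla\psi_j|\le\mathrm{poly}\cdot e^{-\gamma\,\mathrm{dist}(j,\partial)}. \tag{6}$$

(a) For $s\le w+1$ we have $\varphi_s=\ell_{[1,s]}-\ell_{[1,s-1]}$. For larger $s$ and $a\in\{1,s-w\}$,
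$$\nabla(\ell_{[a,s]}-\ell_{[a,s-1]})=\mathbb E_{[a,s]}\nabla\psi_s+\sum_{j=a}^{s-1}\big(\mathbb E_{[a,s]}-\mathbb E_{[a,s-1]}\big)\nabla\psi_j .$$
For either value of $a$, each term with $j\le s-w/2$ is at most $\mathrm{poly}\cdot e^{-\gamma w/2}$, by (6) with $\partial=\{s-1\}$. Each remaining term changes by at most that amount between the two values of $a$, by (6) with $\partial=\{s-w\}$.

Sum over $j$ and $s$, and integrate along a segment in $\Theta$. The variation in (a) is at most $T^2\,\mathrm{poly}\cdot e^{-\gamma w/2}$, which is at most $\eta$ by the choice of $w$.

(b) There is nothing to prove if $t\le w+1$. Otherwise, the two measures have the same conditional law of $X_t$ given $X_{t-1}=x$. It is a $\kappa^{-1}$-strongly log-concave law tilted by the vector $\Omega^{-1}Ax$, and $\|\Omega^{-1}A\|\le\|\Gamma^{-1}\|\le\kappa$.

By the covariance bound, two tilts $z,z'$ are at Kullback–Leibler divergence at most $\kappa|z-z'|^2/2$. Pinsker's inequality shows that the conditional law is $\mathrm{poly}$-Lipschitz in $x$ for total variation. Now apply Lemma 6(ii) with $j=t-1$.

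(c) A partial derivative of $\ell_I$ of order at most three is a fixed polynomial in expectations of products of at most three derivatives of $\log\rho_\theta$. For $|I|\le w+1$, Lemma 6(i) bounds these by $\mathrm{poly}$. ∎

## Appendix C: Posterior Concentration Proof

We use the following theorem of Chen, Dafnis and Paouris (2015). Let $(Z_1,\dots,Z_n)$ be jointly Gaussian vectors whose joint covariance is at most $\chi\,\mathrm{diag}(\mathrm{Cov}Z_1,\dots,\mathrm{Cov}Z_n)$. Then $\mathbb E\prod_iF_i(Z_i)\le\prod_i(\mathbb EF_i(Z_i)^\chi)^{1/\chi}$ for all nonnegative measurable $F_i$.

By (4), this applies to the signal on disjoint intervals $E_1,\dots,E_n$, with $\chi=\beta/\alpha$. Conditioning on the signal and using Jensen's inequality transfers it to the observations:
$$\mathbb E_\theta\prod_iF_i(Y_{E_i})\le\prod_i\big(\mathbb E_\theta F_i(Y_{E_i})^\chi\big)^{1/\chi}. \tag{7}$$

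*Proof of Theorem 1.* Take $n=\lfloor t/k\rfloor$ disjoint intervals of length $k$ in $[1,t]$. Let $r$ be the likelihood ratio of $\theta$ to $\theta^*$ for $k$ consecutive observations. It is positive and finite by Assumption 2. Put $F=\prod_ir(Y_{E_i})^{1/(2\chi)}$.

By (7), both $\mathbb E_{\theta^*}F$ and $\mathbb E_\theta F^{-1}$ are at most $\mathrm{Aff}_k(\theta)^{n/\chi}$. Cauchy–Schwarz and (1) then give
$$\mathrm{Aff}_t(\theta)\le\big(\mathbb E_{\theta^*}F\cdot\mathbb E_\theta F^{-1}\big)^{1/2}\le\exp\Big(-\frac{n|\theta-\theta^*|^2}{8\kappa^5}\Big).$$
The left side equals $\mathbb E_{\theta^*}\exp\big(\frac12(\ell_{[1,t]}(\theta)-\ell_{[1,t]}(\theta^*))\big)$. Since $n\ge t/\kappa-1$, Markov's inequality shows that, with probability at least $1-e^{-x}$,
$$\ell_{[1,t]}(\theta)-\ell_{[1,t]}(\theta^*)\le2x+p-\frac{t|\theta-\theta^*|^2}{4\kappa^6}.$$

Take a union bound over $t\le T$ and over a $1/(L_0T)$-net of $\Theta$. The logarithm of the size of the net is $\mathrm{poly}$, so some $x=\mathrm{poly}$ makes the total failure probability at most $\varepsilon/2$. Intersect the resulting event with $\mathcal E_1$ to obtain $\mathcal E$.

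By Proposition 1(a) and the Lipschitz prior, the bound holds for $U_t$ on the net, up to an additive $\mathrm{poly}$. Moving to a nearest net point changes $U_t$ by at most $1+\kappa$ and changes $t|\theta-\theta^*|^2$ by at most $2\sqrt p$. This proves the first part of (2) for large $L$.

Some cube of side $1/(2LT\sqrt p)$ inside $\Theta$ contains $\theta^*$, and on it $U_t\ge U_t(\theta^*)-1$. Hence
$$\tilde\pi_t\big(|\theta-\theta^*|>R/\sqrt t\big)\le e^{1+L-R^2/L}(2LT\sqrt p)^p\le\eta$$
by the choice of $R$. ∎

## Appendix D: Proofs for the Window Sampler

*Proof of Lemma 1.* We use a Gaussian auxiliary-variable Gibbs sampler, related to those of Titsias and Papaspiliopoulos (2018) and Lee, Shen and Tian (2021). Write $\nu^\theta_I=\nu_{J,h}$ and factor $\beta I-J=M^\top M$. One sweep from $x$ draws
$$Z\sim\mathcal N(Mx,I),\qquad\text{then}\qquad x^+\sim\nu_{\beta I,\,h+M^\top Z}.$$
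If $x\sim\nu_{J,h}$, the second law is the conditional law of $x$ given $Z$. So $\nu_{J,h}$ is invariant. That conditional law is a product over times and is sampled by $|I|$ oracle calls.

Give two chains the same Gaussian noise. Their tilts differ by $(\beta I-J)(x-x')$, so by Lemma 5 a sweep contracts $W_2$ by the factor $1-\alpha/\beta$. Also,
$$\mathrm{TV}\big(\mathcal N(Mx,I),\mathcal N(Mx',I)\big)\le\sqrt\beta\,|x-x'|.$$
Starting from zero and using Lemma 6(i), the total variation error after $n+1$ sweeps is at most $\mathrm{poly}\cdot(1-\alpha/\beta)^n$. This proves the first claim.

Let $X,X'$ be independent exact draws from $\nu_I^\theta$, and write $b=\nabla_\theta\log\rho_\theta$. By (5), the quantities
$$b(X)\qquad\text{and}\qquad\nabla^2_\theta\log\rho_\theta(X)+\tfrac12\big(b(X)-b(X')\big)\big(b(X)-b(X')\big)^\top$$
are unbiased for $\nabla\ell_I$ and $\nabla^2\ell_I$. Subtracting the estimators for $I_s\setminus\{s\}$ from those for $I_s$ gives unbiased estimators of $\nabla\varphi_s$ and $\nabla^2\varphi_s$.

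By Lemma 6(i), either estimator $\Xi$ has $L^r$ norm at most $L_1r^2$, where $L_1=\mathrm{poly}$. If $L\ge eL_1r^2$, then
$$\mathbb E\big[\|\Xi\|\,\mathbf 1\{\|\Xi\|>L\}\big]\le eL_1r^2e^{-r}.$$
This is at most $\eta'/2$ for some $r=O(\log(L_1/\eta'))$, and we take $L$ that large.

Define $G_s$ and $H_s$ by running each of the at most four draws to accuracy $\eta'/(16L)$, and returning zero whenever the norm exceeds $L$. The approximate draws add at most $2L\cdot4\eta'/(16L)=\eta'/2$ to the bias. ∎

## Appendix E: Proofs for One-Pass Sampling

Set $\tau=1/(300pR^2)$. We take $t_0\ge64R^2\kappa^2$, and large enough that $15LR^3/\sqrt{t_0}\le\tau$.

*Proof of Lemma 2.* For $t>t_0$, every point of $B_t$ is within $6R/\sqrt t\le1/\kappa$ of $\theta^*$. Hence $B_t\subseteq\Theta$.

Put $r=\sqrt{pt_0}\ge8R$. For all $\theta\in B_t$ and $s\le t$,
$$|\theta-c_s|\le r/\sqrt s. \tag{8}$$
For $s\le t_0$ this holds because $\Theta$ has diameter $\sqrt p$. For $s>t_0$ the distance is at most $6R/\sqrt t+2R/\sqrt s$. Since $B_t$ is convex, (8) applies to $\theta'$ as well.

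Condition on $u$. If $G$ and $H$ were unbiased, the second argument of the inner product in (3) would have mean
$$\sum_{s\le t}\Big(\nabla\varphi_s(c_s)+\int_0^1\nabla^2\varphi_s\big(c_s+u'(\theta'-c_s)\big)(\theta'-c_s)\,du'\Big)=\sum_{s\le t}\nabla\varphi_s(\theta').$$
Averaging (3) over $u$ would then give $f_t(\theta)$. The biases of Lemma 1 change this by at most $\sqrt p\,t(1+\sqrt p)\eta'\le\eta$.

Apart from its deterministic term, (3) is a sum of $t+1$ independent variables. By (8), each of the $t$ variables $\langle\theta-c_t,G_s(c_s)\rangle$ is at most $Lr/\sqrt t$ in absolute value. The last is at most
$$\frac r{\sqrt t}\cdot2\sqrt t\cdot\sqrt\sigma\cdot L\cdot\frac r{\sqrt\sigma}=2Lr^2 .$$
The squares of these bounds sum to at most $5L^2r^4$. Hoeffding's inequality for the average of $N$ probes finishes the proof. ∎

*Proof of Lemma 3.* Suppose that $t\le t_0$. Then $f_t$ varies by at most $1/2$ on each cube. The logarithm of the number of cubes is $\mathrm{poly}$. By Lemma 2 and a union bound, for large $N$ all readings are within $1/2$ of $f_t$ with probability at least $1-\eta$. Also $q(B_t)=1$.

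Suppose now that $t>t_0$. Use the coordinate $z=\sqrt t(\theta-c_t)$, in which $B_t=\{|z|\le4R\}$. Let $P$ be the second-order Taylor polynomial at $z=0$ of $\sum_{s\le t}(\varphi_s-\varphi_s(c_t))$. On $B_t$,
$$|f_t-P|\le\frac{L|z|^3/6+\kappa|z|}{\sqrt t}\le\frac{15LR^3}{\sqrt t}\le\tau .$$

Since $T>t_0$, we have $\eta\le\tau/2$. For large $N$, with probability at least $1-\eta$, all readings at the interpolation nodes are within $\tau$ of $f_t$, and hence within $2\tau$ of $P$.

Each coefficient of a quadratic is a finite difference of its values at these nodes, with weights of total size at most $4$. So the coefficients of $Q-P$ are at most $8\tau$ in absolute value, and on $B_t$,
$$|Q-f_t|\le\tau+8\tau(1+|z|_1)^2\le201pR^2\tau\le1 .$$

Let $z^*$ correspond to $\theta^*$, so that $|z^*|\le2R$. For $|u|=2R$, inequality (2) and $R\ge2L$ give
$$Q(z^*+u)-Q(z^*)\le2+L-4R^2/L\le-2|u| .$$
Adding this inequality for $u$ and $-u$ shows that the Hessian of $Q$ is negative definite. Thus $q$ is Gaussian. By concavity, the bound $Q(z^*+u)-Q(z^*)\le-2|u|$ extends to all $|u|\ge2R$. Therefore
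$$\int_{B_t^c}e^{Q-Q(z^*)}\,dz\le e^{-2R}\int_{\mathbb R^p} e^{-|u|}\,du\le e^{-2R}(2\sqrt p)^p .$$

On the other hand, $f_t$ is $2L\sqrt t$-Lipschitz in $z$. On the cube of side $1/(2L\sqrt{pT})$ centered at $z^*$, we have $Q\ge Q(z^*)-3$. The integral over $B_t$ is thus at least $e^{-3}(2L\sqrt{pT})^{-p}$. By the choice of $R$, this exceeds the integral over $B_t^c$. ∎

*Proof of Lemma 4.* Condition on a surrogate satisfying Lemma 3. The remaining bundles are independent of it. For $\theta\in B_t$, the mean of $\hat f(\theta)-Q(\theta)$ is at most $1+\eta$ in absolute value. Clipping therefore changes that mean by at most $\mathbb E(|\hat f-\mathbb E\hat f|-1/2)_+$. By Lemma 2, this is at most $\eta$ for large $N$. Hence the mean $\bar D(\theta)$ of a clipped value satisfies
$$|\bar D(\theta)-(f_t(\theta)-Q(\theta))|\le2\eta .$$

Suppose for now that attempts and bundles are unlimited. Each bundle is read at most once, at a point independent of it, so the attempts are independent and identically distributed. A proposal $\theta\in B_t$ is accepted with probability
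$$\mathbb E\Big(\frac{2+\bar D(\theta)}4\Big)^K=e^{\bar D(\theta)-2}\ge e^{-4}.$$
The first accepted point has density proportional to $e^{Q+\bar D}\mathbf 1_{B_t}$. After normalization, this is at least $e^{-4\eta}$ times the density of $\tilde\pi_t(\cdot\mid B_t)$. Theorem 1 gives $\tilde\pi_t(B_t)\ge1-\eta$. So the accepted point is within $5\eta$ of $\tilde\pi_t$.

Each attempt succeeds with probability at least $e^{-4}/2\ge1/110$. All $m$ attempts therefore fail with probability at most $\eta$. The sum of their Poisson counts is $\mathrm{Poisson}(4m)$, and it exceeds $8m$ with probability at most $e^{4m(e-1)-8m}\le\eta$. Adding these two errors and the failure probability of Lemma 3 gives $8\eta$. ∎

*Proof of Theorem 2.* The anchors in use up to time $n=2^{i-1}t_0$ depend only on the data and on the random choices of banks $1,\dots,i-1$. Given those anchors, bank $i$ has the distribution assumed in Lemmas 2–4.

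If the earlier anchors are good, then by Lemma 4 and Theorem 1 the new anchor is within $R/\sqrt n$ of $\theta^*$, except with probability $9\eta$. It is then good through round $2n$. There are at most $T$ anchor draws, so all anchors are good except with probability $9T\eta$.

Condition on good anchors and fix $t$. The random choices of bank $0$ are independent of the anchors, and earlier readings have not changed its state. By Lemma 4 and Proposition 1(a), the law of $\theta_t$ is within $9\eta$ of $\pi_t$. Given $\theta_t$, Lemma 1 and Proposition 1(b) place $x_t$ within $2\eta$ of the exact filter. The total error is at most $(9T+11)\eta\le\varepsilon$.

There are $O(Nm\log T)$ probes. Each holds $\mathrm{poly}$ numbers and observations, and each update or reading takes $\mathrm{poly}$ operations. For $t>t_0$, Algorithm 1 makes $O(p^2+m)$ bundle readings and at most $m$ Gaussian draws.

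For $t\le t_0$, it visits $\Lambda^{O(p)}$ cubes. All $m$ proposals can be drawn in one sweep through the cubes, using $m$ independent weighted reservoirs that each retain one cube and its value of $Q$. Memory is therefore polynomial in these rounds too. ∎

## Appendix F: Proofs for the Initial Phase

**Moment identification implies (1).** Let $a$ and $b$ be the densities of $(Y_1,Y_2)$ under $\theta$ and $\theta^*$. By Cauchy–Schwarz,
$$|\mathbb E_\theta F-\mathbb E_{\theta^*}F|^2\le\int(\sqrt a-\sqrt b)^2\int|F|^2(\sqrt a+\sqrt b)^2\le8C_0\big(1-\mathrm{Aff}_2(\theta)\big).$$
Applying $\Psi$ gives $|\theta-\theta^*|^2\le8C_0^3(1-\mathrm{Aff}_2(\theta))$.

*Proof of Corollary 1.* Apply (7) to $e^{\lambda F_i}$ for bounded $F_i$ and expand at $\lambda=0$. This gives $\mathrm{Var}(\sum_iF_i)\le\chi\sum_i\mathrm{Var}F_i$ for functions of disjoint intervals. The inequality extends to square-integrable functions by truncation.

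We use a median-of-means estimator. Divide the first $t_0$ observations into $n=\lceil7\chi\log(1/\varepsilon)\rceil$ intervals, each containing at least $t_0/(3n)$ disjoint consecutive pairs. In each interval, apply $\Psi$ to the average of $F$ over these pairs. The mean squared error is at most $3n\chi C_0^3/t_0\le3n\kappa^5/t_0$.

Call an interval bad if its error exceeds $(24n\kappa^5/t_0)^{1/2}$. This has probability at most $1/8$. If $Z$ is the number of bad intervals, then (7) gives $\mathbb Ee^{Z/\chi}\le(1+e/8)^{n/\chi}$. Hence
$$\mathbb P(Z\ge n/2)\le e^{-0.16n/\chi}\le\varepsilon .$$
Outside this event, the coordinatewise median of the estimates, projected onto $\Theta$, is within $(24np\kappa^5/t_0)^{1/2}\le R/\sqrt{t_0}$ of $\theta^*$.

During the first $t_0$ rounds, update only the probes and these averages. Use the median as the anchor for rounds $t_0+1,\dots,2t_0$. It is a function of the data alone, so the proof of Theorem 2 applies unchanged to the later rounds. ∎

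*Proof of Proposition 2.* Let $b:\mathbb R^p\to[0,1]$ be a smooth radial bump with $b(0)=1$, supported in the ball of radius $1/8$. For $\theta^*\in\{1/4,3/4\}^p$, take a uniform prior, $\Gamma=I$, $Y_s=X_s+\mathcal N(0,I)$, and
$$\mu_\theta=b(\theta-\theta^*)\,(1,\ \theta-\theta^*)\in\mathbb R^{p+1}.$$
Writing $b=b(\theta-\theta^*)$, we have
$$|\mu_\theta-\mu_{\theta^*}|^2=(1-b)^2+b^2|\theta-\theta^*|^2\in\Big[\frac{|\theta-\theta^*|^2}{2p},\,2\Big].$$
Since $\mathrm{Aff}_1(\theta)=\exp(-|\mu_\theta-\mu_{\theta^*}|^2/16)$, the assumptions hold with $\kappa=O(p)$.

Choose $T=(2p)^{O(1)}$ so that $R/\sqrt T\le1/8$. By Theorem 1 and Proposition 1(a), an accurate algorithm outputs in round $T$ a point within $1/8$ of $\theta^*$ with probability at least $1/2$.

Now let $\theta^*$ be uniformly random. The law of the data does not depend on it, because $\mu_{\theta^*}=(1,0)$. The $2^p$ candidate balls are disjoint, and every evaluation outside the correct ball returns zero. An algorithm making $n$ evaluations therefore outputs a point of the correct ball with probability at most $(n+1)2^{-p}$. Hence $n\ge2^{p-1}-1$. ∎
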